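# Which Priors Make the Equilibrium of a Bayesian Regression Game Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian regression game, a learner fits a linear model to data manipulated by an adversary whose cost weights are known only through a prior. Existing uniqueness theorems rest on monotonicity, which calls for strong regularization or a weak adversary. We show that, with quadratic costs, the shape of the prior alone can make the equilibrium unique for every data set, dimension and regularization level, and we characterize the priors that do so. When the adversary's target is zero, a Gamma prior has this property if and only if its shape lies in $[1/4,3/2]$. No lognormal prior and no nontrivial finite prior has it. For targets $\mathbf z$ and labels $\mathbf y$ with $\langle\mathbf y,\mathbf z\rangle\le\vartheta\|\mathbf z\|^2$, a nontrivial prior with this property exists if and only if $\vartheta<1/2$, and it must be heavy-tailed. For the zero target, we also characterize when the learner's nonconvex commitment problem has a single local minimizer for all data. Among Gamma priors, this happens exactly at shape $1/2$.

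## 1 Introduction

A deployed predictor often changes the data that it receives. Spammers, for example, rewrite their messages to pass the current filter. Prediction games describe this interaction as a general-sum game between a learner and a data generator (Brückner et al., 2012). The learner rarely knows how much effort the generator will spend, so Großhans et al. (2013) placed a prior on the generator's cost weights. The result is a *Bayesian regression game*.

An equilibrium is a convincing recommendation to the learner mainly when it is unique. Großhans et al. gave a sufficient condition for uniqueness under quadratic costs. Guo, Jordan and Lin (2021) extended it to convex costs by requiring an infinite-dimensional variational inequality (VI) to be strictly monotone. They also reported experiments on the quadratic game with Gaussian, Gamma and lognormal priors.

Monotonicity asks the regularizers to dominate the interaction between the players. It fails in the unconstrained quadratic game, which can have three equilibria with one feature and one data point. The existing theory is silent in this regime, and it gives no reason to prefer one family of priors to another. This leads to two questions: *Can uncertainty about the adversary by itself make the equilibrium unique, whatever the data and however weak the regularization? If so, which priors do this?*

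**Contributions.** We answer the first question affirmatively and the second by necessary and sufficient conditions. First, we reduce uniqueness over all data sets and dimensions to the monotonicity of explicit functions of one variable. Under these conditions a nonzero equilibrium is also locally stable. Second, we decide the conditions for standard priors, and find exactly how much conflict between labels and targets is needed for a suitable prior to exist. Third, we study the stochastic program solved in the experiments of Guo et al. It describes a learner who commits first, and we characterize when it has a single local minimizer. For the zero target and weights with a common law, the conclusions are as follows.

| Law of each weight | One equilibrium for all data | One local minimizer for all data |
|---|---|---|
| Finite support, not identically zero | no | no |
| Lognormal | no | no |
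| Uniform on $[0,C]$ | yes | no |
| Gamma with shape $k$, any scale | iff $1/4\le k\le 3/2$ | iff $k=1/2$ |

**Organization.** Section 2 defines the game and states the characterization. Section 3 applies it to specific priors, and Section 4 treats commitment. Section 5 concludes. All proofs are in the appendix.

**Notation.** Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We always write $t=\|\mathbf w\|$ for the norm of the model. The operator $D=t\,\frac{d}{dt}$ acts on functions of $t$, and on functions of $\mathbf w$ along rays from the origin.

### 1.1 Related Work

**Uniqueness in prediction games.** The closest results are those of Großhans et al. (2013) and Guo et al. (2021). Like those of Brückner et al. (2012), Rota Bulò et al. (2016) and Tong et al. (2018), they use monotonicity in the tradition of Rosen (1965), which Ui (2016) developed for Bayesian games. Recent work on risk-averse Bayesian games likewise assumes that a player's own action dominates the effect of its rivals (Tao and Xu, 2026). Our equilibria are also performatively stable points. These are unique under a contraction condition (Perdomo et al., 2020) and can be hard to compute just beyond it (Anagnostides et al., 2026). Our conditions involve neither the features nor the regularizer, and they do not change when the adversary's weights are multiplied by a positive constant.

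**Heterogeneity and index arguments.** The idea that uncertainty or dispersion can restore uniqueness is familiar from global games (Carlsson and van Damme, 1993) and demand aggregation (Hildenbrand, 1983; Grandmont, 1992). Frankel and Kartik (2022) and Ball (2025) study linear scoring with random manipulation ability. Their agents have payoffs linear in the score, so only first and second moments of the types matter. Here the whole law matters. We count equilibria by their indices, following Dierker (1972) and Kolstad and Mathiesen (1987). The new step is to determine exactly when the index is positive for all data.

**Stackelberg prediction games.** These games were introduced by Brückner and Scheffer (2011). With least squares and one known weight, they can be solved globally for arbitrary targets (Bishop et al., 2020; Wang et al., 2021, 2022; Wei et al., 2026). Section 4 concerns a random weight and the local minimizers of the original objective.

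## 2 Quadratic Bayesian Regression Games

We first reduce the equilibrium conditions to an equation in the model. We then characterize the priors for which this equation always has exactly one solution.

### 2.1 Basic setup

Fix $n\ge3$. The data consist of a matrix $X\in\mathbb R^{n\times m}$ with rows $\mathbf x_i$, labels $\mathbf y\in\mathbb R^n$, targets $\mathbf z\in\mathbb R^n$, and a regularization level $\rho>0$. The learner chooses $\mathbf w\in\mathbb R^m$. The generator observes weights $\mathbf c\in[0,\infty)^n$ drawn from a prior $q$ and chooses $\bar X=\sigma(\mathbf c)\in\mathbb R^{n\times m}$. Their costs are

$$
\widehat\theta_l=\|\bar X\mathbf w-\mathbf y\|^2+\rho\|\mathbf w\|^2,\qquad
\widehat\theta_d=\sum_{i=1}^n c_i(\bar{\mathbf x}_i^\top\mathbf w-z_i)^2+\|\bar X-X\|_F^2 .
$$

A *Bayesian equilibrium* is a pair $(\mathbf w,\sigma)$ in which $\mathbf w$ minimizes $\mathbb E_q\widehat\theta_l$ and $\sigma(\mathbf c)$ minimizes $\widehat\theta_d$ almost surely. Strategies that agree almost surely are identified.

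Put $\tau_i=(1+c_it^2)^{-1}$. The generator's best response $\sigma_{\mathbf w}$ has rows

$$
\bar{\mathbf x}_i=\mathbf x_i-c_i\tau_i(\mathbf x_i^\top\mathbf w-z_i)\mathbf w \tag{1}
$$

(Großhans et al., 2013, Lemma 1).

**Lemma 2.1.** *The Bayesian equilibria are the pairs $(\mathbf w,\sigma_{\mathbf w})$ with $F(\mathbf w)=\mathbf 0$, where*

$$
F(\mathbf w)=\mathbb E_q\big[\sigma_{\mathbf w}^\top(\sigma_{\mathbf w}\mathbf w-\mathbf y)\big]+\rho\mathbf w .
$$

Example 2.1 of Guo et al. also gives the learner weights $c_{l,i}$. Multiplying $(\mathbf x_i,y_i,z_i)$ by $\sqrt{c_{l,i}}$ absorbs these weights without changing $F$, so our setup covers that game. Rows with $(\mathbf x_i,y_i,z_i)=\mathbf 0$ have no effect, and we omit them from examples.

**Example 2.1 (complete information).** Take one feature and one row, with $x=1$, $y=21/40$, $z=0$, $\rho=1/80$ and $c=1$. The equation $F(w)=0$ becomes

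$$
(w-1)(w-2)(w^3+3w^2+9w-21)=0 .
$$

There are three equilibria: $w=1$, $w=2$, and one between them.

Randomizing $c$ does not make this game monotone. Suppose that $0<\mathbb Ec<\infty$. On constant strategies, half the VI operator is

$$
(w,\bar x)\mapsto\big(\bar x(\bar xw-y)+\rho w,\ \ (\mathbb Ec)\,w^2\bar x+\bar x-x\big).
$$

Along $\bar x=w$, its Jacobian determinant is $-3(\mathbb Ec)w^4+O(w^2)$. This rules out monotonicity under any positive reweighting of the players. Nevertheless, we will see that an exponential prior leaves exactly one equilibrium.

### 2.2 Universal priors

**Definition 2.1.** A prior is *universal* if the game has exactly one Bayesian equilibrium for all $m,X,\mathbf y,\rho$ when $\mathbf z=\mathbf 0$. For $\vartheta\ge0$, it is *$\vartheta$-universal* if the same holds for all data with $\langle\mathbf y,\mathbf z\rangle\le\vartheta\|\mathbf z\|^2$.

The zero target describes senders who all want a spam score of zero. The class $\vartheta=0$ also contains the flipped targets $\mathbf z=-\mathbf y$ and, for labels in $\{0,1\}$, $\mathbf z=\mathbf 1-\mathbf y$. We call the point mass at $\mathbf c=\mathbf 0$ the *trivial* prior.

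Suppose that every $c_i$ has the law of one random variable $c$. For $t>0$, define

$$
\tau=\frac1{1+ct^2},\qquad a=\mathbb E\tau,\qquad b=\mathbb E\tau^2,\qquad V=b-a^2,
$$

$$
R(t)=\frac{tb}{a},\qquad S(t)=\frac{V}{ta^3},\qquad \psi(t)=\frac{1-a}{ta}.
$$

The variable $\tau$ is the fraction of the gap between prediction and target that survives manipulation.

### 2.3 Characterization of uniqueness

**Theorem 2.2 (Zero target).** *A prior is universal if and only if its one-dimensional marginals coincide and both $R$ and $S$ are nondecreasing on $(0,\infty)$.*

**Theorem 2.3 (General targets).** *Let $0\le\vartheta<1$. A prior is $\vartheta$-universal if and only if its one-dimensional marginals coincide and the following conditions hold:*

1. *$\psi$ is nondecreasing and $\psi(0+)=0$.*
2. *$4(1-\vartheta)S-\psi$ is nondecreasing.*
3. *For all $x,z\in\mathbb R$, the function*
$$
R_{x,z}(t)=\frac{\mathbb E\big[(\tau tx+(1-\tau)z)^2\big]}{ta}-\vartheta z^2\psi(t)
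$$
*is nondecreasing.*

**Corollary 2.4 (Stability).** *Let the prior be universal or $\vartheta$-universal with $\vartheta<1$. For data in the corresponding class with $X^\top\mathbf y\ne\mathbf 0$, all eigenvalues of the Jacobian of $F$ at the equilibrium have positive real part. Hence the iteration $\mathbf w\leftarrow\mathbf w-\epsilon F(\mathbf w)$ converges locally at a linear rate for small $\epsilon>0$.*

The dependence among the weights plays no role in these statements. For $\mathbf z=\mathbf 0$ an equilibrium always exists, so a prior that is not universal produces several equilibria on some data set.

The two functions in Theorem 2.2 reflect different sources of multiplicity. With one feature, a nonzero equilibrium satisfies $\|X\|_F^2R(t)+\rho t/a=|X^\top\mathbf y|$, so only $R$ matters. With any number of features, equations (2) and (6) below give

$$
\mathbf w=\frac1a(X^\top X+\lambda I)^{-1}X^\top\mathbf y,\qquad
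\lambda=\frac{\rho+V\|X\mathbf w\|^2/t^2}{a^2}.
$$

Thus the equilibrium is an inflated ridge estimator, and uncertainty adds a penalty that depends on the estimator itself. The function $S$ controls this second feedback.

## 3 Sharp Thresholds for the Prior

We now apply the characterization in two settings. A law of $c$ is called universal, or $\vartheta$-universal, if priors with that common marginal are.

**Case I: Zero target.** A universal law needs enough mass near zero, but not too much.

**Proposition 3.1.** *If a nontrivial law is universal, then*

$$
\mathbb E[c^{-3/2}]=\infty\qquad\text{and}\qquad \mathbb P(c\le\epsilon)=O(\epsilon^{1/4})\ \text{ as }\epsilon\to0 .
$$

*In particular, no lognormal law and no nontrivial law with finite support is universal.*

**Theorem 3.2.** *The Gamma law with shape $k$ and any scale is universal if and only if $1/4\le k\le3/2$. The uniform law on $[0,C]$ is universal for every $C>0$.*

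Both exponents in Proposition 3.1 are therefore sharp. Replacing a nontrivial universal prior by finitely many samples from it always destroys universality, although uniqueness may persist on a given data set. A Gaussian prior puts mass on negative weights, for which the generator's cost can be unbounded below. Clipping it at zero creates an atom there, so the clipped prior is not universal.

**Case II: Conflicting targets.** For $0<\gamma<1$, the *Lamperti law* of index $\gamma$ is the law of $T/T'$, where $T,T'$ are independent positive variables with Laplace transform $e^{-s^\gamma}$ (Lamperti, 1958). For $\vartheta\le1/2$, put

$$
\gamma_\vartheta=1-\frac1{4(1-\vartheta)} .
$$

**Theorem 3.3.** *A nontrivial $\vartheta$-universal prior exists if and only if $\vartheta<1/2$. For $0\le\vartheta<1/2$:*

1. *Every nontrivial $\vartheta$-universal law satisfies $\mathbb E[c^{\gamma_\vartheta}]=\infty$.*
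2. *The Lamperti law of index $\gamma$ is $\vartheta$-universal if and only if $1/2<\gamma\le\gamma_\vartheta$.*

The threshold has a direct meaning. The inequality $\langle\mathbf y,\mathbf z\rangle<\frac12\|\mathbf z\|^2$ is equivalent to $\|\mathbf z-\mathbf y\|>\|\mathbf y\|$, so it says that the learner prefers the zero prediction to the adversary's target. For instance, the Lamperti law of index $3/4$ gives a unique equilibrium whenever $\langle\mathbf y,\mathbf z\rangle\le0$. The nontrivial priors in Theorem 3.3 have infinite mean, so they lie outside the moment assumptions of the earlier work on Bayesian regression games.

## 4 Stochastic Optimization under Commitment

Guo et al. (2021, Section 2.5) substitute the best response into the learner's cost and minimize

$$
L(\mathbf w)=\mathbb E_q\|\sigma_{\mathbf w}\mathbf w-\mathbf y\|^2+\rho\|\mathbf w\|^2
$$

by stochastic gradients. They present this as a way to compute a Bayesian equilibrium, but it is the Stackelberg problem of a learner who commits first. The two problems differ: in Example 2.1, the equilibrium $w=1$ has $L'(1)=2\rho\neq0$.

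In this section $\mathbf z=\mathbf 0$ and the marginals coincide. We call the law of $c$ *benign* if $L$ has exactly one local minimizer for all $m,X,\mathbf y,\rho$. Put $h=ta$ and $\chi=a^2/b$.

**Theorem 4.1.** *A law is benign if and only if $h$ is strictly increasing in $t$ and, as functions of $h$, $t^2$ is convex and $\chi$ is concave. In that case $L$ is strictly convex in the variable $\mathbf v=a(\|\mathbf w\|)\,\mathbf w$.*

**Theorem 4.2.** *A nontrivial benign law satisfies $0<\lim_{t\to\infty}h(t)<\infty$, which excludes lognormal, uniform and finitely supported laws. The Gamma law with shape $k$ is benign if and only if $k=1/2$.*

Among Gamma priors, then, only the scaled $\chi^2_1$ law guarantees both a unique equilibrium and a commitment problem with a single local minimizer.

## 5 Conclusions

We have characterized the priors under which a quadratic Bayesian regression game has a unique equilibrium for all data. The answer depends on the shape of the prior and not on its scale, and it separates families that are used side by side in experiments. The negative results concern worst-case data, and the stability result is local. Global convergence of learning dynamics under a universal prior remains open, as does an analogous characterization for the logistic loss.

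## A Postponed Proofs in Section 2

**Proof of Lemma 2.1.** The generator's cost is strictly convex, and (1) solves its first-order condition. For fixed $\mathbf w$, the strategy $\sigma_{\mathbf w}$ is bounded, since $c_i\tau_i\le t^{-2}$ for $t>0$ and $\sigma_{\mathbf 0}=X$. The learner's expected cost against this strategy is therefore a finite, strictly convex quadratic. Its gradient at $\mathbf w$ is $2F(\mathbf w)$. ∎

We next record some identities. Put

$$
\mathbf r=X\mathbf w-\mathbf z,\qquad \mathbf p=\mathbb E[\sigma_{\mathbf w}\mathbf w],\qquad \mathbf e=\mathbf p-\mathbf y,\qquad H=\langle\mathbf w,F(\mathbf w)\rangle .
$$

By (1), the $i$-th prediction is $z_i+\tau_ir_i$. For $\mathbf w\ne\mathbf 0$ there is a smooth scalar function $\mu$ such that

$$
F=X^\top\mathbf e+\mu\mathbf w,\qquad
H=\mathbb E\|\sigma_{\mathbf w}\mathbf w\|^2-\langle\mathbf y,\mathbf p\rangle+\rho t^2\ \ge\ \rho t^2-\tfrac14\|\mathbf y\|^2. \tag{2}
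$$

Now suppose that the marginals coincide. Then

$$
\mathbf p=\mathbf z+a\mathbf r,\qquad H=\langle\mathbf p,\mathbf e\rangle+V\|\mathbf r\|^2+\rho t^2. \tag{3}
$$

The functions $a,b$ are real analytic for $t>0$, and $Da=-2(a-b)$. Define

$$
\alpha=D\log(ta)=\frac{2b}a-1\le1,\qquad
\delta=a-\alpha=ta\,D\psi,\qquad
W=DV+(2-3\alpha)V=ta^3DS. \tag{4}
$$

Finally, set

$$
\mathbf f=\mathbf z+(1-\delta)\mathbf r,\qquad
\mathbf g=\mathbf z+\alpha\mathbf r,\qquad
\Gamma=W\|\mathbf r\|^2+\delta\langle\mathbf z,\mathbf e\rangle+(2-\alpha)\rho t^2 .
$$

**Lemma A.1.** *At every $\mathbf w\ne\mathbf 0$,*

$$
ta\,D\Big(\frac H{ta}\Big)=DH-\alpha H=\Gamma+a\langle\mathbf f,\mathbf g\rangle. \tag{5}
$$

*Suppose also that $F(\mathbf w)=\mathbf 0$. Rotate the features so that $\mathbf w=(t,0,\dots,0)$, and let $B$ consist of the last $m-1$ columns of $X$. Then*

$$
at^2\mu=V\|\mathbf r\|^2+(1-a)\langle\mathbf z,\mathbf e\rangle+\rho t^2, \tag{6}
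$$

*and the Jacobian of $F$ at $\mathbf w$ is*

$$
J=\begin{pmatrix}
t^{-2}(\Gamma+a\langle\mathbf f,\mathbf g\rangle)& t^{-1}a\,\mathbf f^\top B\\
t^{-1}a\,B^\top\mathbf g& aB^\top B+\mu I
\end{pmatrix}. \tag{7}
$$

*Proof.* We have $D\mathbf r=\mathbf r+\mathbf z$ and $D\mathbf p=a\mathbf g$. Differentiating (3) gives

$$
DH-\alpha H=\langle a\mathbf g-\alpha\mathbf p,\mathbf e\rangle+a\langle\mathbf p,\mathbf g\rangle+(DV-\alpha V)\|\mathbf r\|^2+2V\langle\mathbf r,\mathbf r+\mathbf z\rangle+(2-\alpha)\rho t^2 .
$$

Substituting $a\mathbf g-\alpha\mathbf p=\delta\mathbf z$ and $a\mathbf p=a\mathbf f-2V\mathbf r$ yields (5).

At a zero, (2) gives $t^2\mu=-\langle X\mathbf w,\mathbf e\rangle$ and $B^\top\mathbf e=\mathbf 0$. Since $aX\mathbf w=\mathbf p-(1-a)\mathbf z$ and $H=0$, equation (6) follows from (3).

Write $\mathbf w=(w_1,\mathbf w_\perp)$. The last $m-1$ coordinates of $F$ are $B^\top\mathbf e+\mu\mathbf w_\perp$. At our point, both $\mathbf w_\perp$ and the derivative of $t$ in $\mathbf w_\perp$ vanish. This gives the lower blocks of (7). Since $F=\mathbf 0$, the first row of $J$ is $t^{-1}\nabla H^\top$. Here $\partial_{w_1}H=t^{-1}DH$, and

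$$
\nabla_{\mathbf w_\perp}H=B^\top(a\mathbf e+a\mathbf p+2V\mathbf r)=aB^\top\mathbf f .
$$

Together with (5), this gives the upper blocks. ∎

The proofs reduce to two quadratic forms in two scalar variables. For each $t$, let

$$
Q_1(r,z)=Wr^2+\delta\big(arz+(1-\vartheta)z^2\big),
$$

$$
Q_0(r,z)=Q_1(r,z)+a\big(z+(1-\delta)r\big)(z+\alpha r).
$$

Put $\Delta=\vartheta\|\mathbf z\|^2-\langle\mathbf y,\mathbf z\rangle$. If $r_j,z_j$ are the coordinates of $\mathbf r,\mathbf z$ in any orthonormal basis, then

$$
\Gamma=\sum_jQ_1(r_j,z_j)+\delta\Delta+(2-\alpha)\rho t^2. \tag{8}
$$

Replacing $Q_1$ by $Q_0$ on the right gives $\Gamma+a\langle\mathbf f,\mathbf g\rangle$.

**Lemma A.2.** *Let $\vartheta<1$.*

1. *$Q_1$ is positive semidefinite for all $t$ if and only if $\psi$ and $4(1-\vartheta)S-\psi$ are nondecreasing.*
2. *$Q_0$ is positive semidefinite for all $t$ if and only if every $R_{x,z}$ is nondecreasing.*
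3. *Both forms are nonnegative on the line $z=0$ for all $t$ if and only if $R$ and $S$ are nondecreasing.*

*Proof.* The form $Q_1$ is positive semidefinite exactly when $\delta\ge0$ and $4(1-\vartheta)W\ge a^2\delta$. By (4), this proves the first claim.

Next apply (5), an identity that also holds at $\rho=0$, to one row with scalar feature $x$, target $z$ and label $\vartheta z$. At $w=t$ we have $H/(ta)=R_{x,z}-\vartheta xz$. Hence $Q_0(tx-z,z)=ta\,DR_{x,z}$, which proves the second claim.

The third follows from $Q_1(r,0)=ta^3(DS)r^2$ and $R_{x,0}=x^2R$. ∎

**Proof of sufficiency in Theorems 2.2 and 2.3.** Fix data in the relevant class, taking $\vartheta=0$ for Theorem 2.2. By Lemma A.2, the numbers $Q_0(r_j,z_j)$, $Q_1(r_j,z_j)$ and $\delta\Delta$ are nonnegative for every $\mathbf w\neq\mathbf 0$ and every orthonormal basis.

*Step 1: Existence.* As $\mathbf w\to\mathbf 0$, the predictions $\tau_i\mathbf x_i^\top\mathbf w+(1-\tau_i)z_i$ stay bounded and tend to zero. Moreover,

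$$
\mathbb E\|\bar{\mathbf x}_i-\mathbf x_i\|=\frac{1-a}{t}|r_i|\le(1-a)\|\mathbf x_i\|+a\psi|z_i|\to0,
$$

because either $\mathbf z=\mathbf 0$ or $\psi(0+)=0$. So $F$ is continuous at the origin, where it equals $-X^\top\mathbf y$. By (2), $F$ points outward on large spheres and has Brouwer degree one on large balls. For $\mathbf z=\mathbf 0$, this argument applies row by row to every prior.

*Step 2: The case $X^\top\mathbf y=\mathbf 0$.* By (5) and (8), $H/(ta)$ is strictly increasing along each ray. By Step 1 it tends to zero at the origin. Thus $H>0$ away from the origin, and the origin is the only zero of $F$. From now on assume $X^\top\mathbf y\ne\mathbf 0$, so that every zero has $t>0$.

*Step 3: Every zero has $\mu>0$.* For $\mathbf z=\mathbf 0$ this is immediate from (6). In general,

$$
\langle\mathbf z,\mathbf e\rangle\ge(1-\vartheta)\|\mathbf z\|^2+a\langle\mathbf z,\mathbf r\rangle\ge-\frac{a^2\|\mathbf r\|^2}{4(1-\vartheta)} .
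$$

The function $4(1-\vartheta)S-\psi$ is nondecreasing, while $S\ge0$ and $\psi(0+)=0$. It is therefore nonnegative, which means

$$
4(1-\vartheta)V\ge a^2(1-a). \tag{9}
$$

Now (6) gives $a\mu\ge\rho$.

*Step 4: Every zero has index $+1$.* Let $\zeta\in\mathbb C$ have $\operatorname{Re}\zeta\ge0$. By Step 3, the lower right block of $J+\zeta I$ is invertible. Its Schur complement is

$$
\zeta+t^{-2}\big[\Gamma+a\,\mathbf f^\top(I-P_\zeta)\mathbf g\big],\qquad
P_\zeta=aB\big(aB^\top B+(\mu+\zeta)I\big)^{-1}B^\top. \tag{10}
$$

Use a real orthonormal eigenbasis of $BB^\top$, with eigenvalues $\lambda_j\ge0$. In this basis $P_\zeta$ is diagonal, with entries $\pi_j=a\lambda_j/(a\lambda_j+\mu+\zeta)$, and $0\le\operatorname{Re}\pi_j\le1$. By (8), the bracket in (10) equals

$$
\sum_j\big[\pi_jQ_1(r_j,z_j)+(1-\pi_j)Q_0(r_j,z_j)\big]+\delta\Delta+(2-\alpha)\rho t^2 .
$$

Its real part is positive, so $J+\zeta I$ is invertible. Hence all eigenvalues of $J$ have positive real part, and $\det J>0$.

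The zeros of $F$ form a compact set of nondegenerate points, each of index $+1$. The total degree is one, so there is exactly one zero. ∎

**Proof of necessity in Theorems 2.2 and 2.3.** Suppose that the prior is universal, or $\vartheta$-universal.

*Step 1: The marginals coincide.* Suppose that $c_1$ and $c_2$ have different laws. Write $a_i=\mathbb E\tau_i$ and $b_i=\mathbb E\tau_i^2$. A law is determined by its Stieltjes transform, so $a_1\ne a_2$ for some $t>0$. Take two features, $\mathbf z=\mathbf 0$, $\rho=1$, and two rows $\mathbf x_1=\mathbf x_2=(\sqrt2/t,0)$. Choose the labels to solve

$$
y_1+y_2=a_1+a_2,\qquad a_1y_1+a_2y_2=b_1+b_2+t^2 .
$$

At both points $\mathbf w=(t,\pm t)/\sqrt2$, these equations say that $X^\top\mathbf e=\mathbf 0$ and $H=0$. By (2), both points are zeros of $F$, a contradiction.

*Step 2: A family of games with a prescribed equilibrium.* Fix $t>0$ and use three rows. Choose $\mathbf u,\mathbf z\in\mathbb R^2\times\{0\}$. For Theorem 2.2 take $\mathbf z=\mathbf 0$ and $\mathbf u\ne\mathbf 0$. For Theorem 2.3 take $\mathbf u,\mathbf z$ linearly independent. Let $\mathbf w_0=(t,0,0)$, and let the first column of $X$ be $\mathbf u/t$.

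Given $\rho>0$ and $Y>0$, put $\mathbf y=\mathbf y'+(0,0,Y)$, where $\mathbf y'\in\operatorname{span}(\mathbf u,\mathbf z)$ solves

$$
\langle\mathbf y,\mathbf z\rangle=\vartheta\|\mathbf z\|^2,\qquad H(\mathbf w_0)=0 .
$$

Since $\mathbf p=a\mathbf u+(1-a)\mathbf z$, these equations prescribe $\langle\mathbf y',\mathbf z\rangle$ and $\langle\mathbf y',\mathbf u\rangle$. So $\mathbf y'$ exists, is independent of $Y$, and is continuous in $\rho$. Then $\mathbf e=(e_1,e_2,-Y)$. For $\ell\ge0$, take the remaining columns of $X$ to be

$$
B=\ell\begin{pmatrix}1&0\\0&1\\e_1/Y&e_2/Y\end{pmatrix}.
$$

We have $B^\top\mathbf e=\mathbf 0$ and $H=0$, so $F(\mathbf w_0)=\mathbf 0$. The quantities $\Gamma,\mu,\mathbf f,\mathbf g$ do not depend on $Y$ or $\ell$. Deleting $B$ gives a corresponding game with one feature.

*Step 3: Every game in this family has $\det J\ge0$.* Suppose that one has $\det J<0$. Decrease $\ell$ to zero and then increase $\rho$, adjusting $\mathbf y'$ as above. The data stay in the class, and $\mathbf w_0$ stays a zero. By (6)–(8), $J$ eventually becomes diagonal with positive entries. By assumption, $\mathbf w_0$ is the only zero throughout this deformation. The degree of $F$ on the ball of radius $t/2$ about $\mathbf w_0$ is therefore constant. But it starts at $-1$ and ends at $+1$, a contradiction.

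*Step 4: The forms are nonnegative.* The game with one feature gives $\Gamma+a\langle\mathbf f,\mathbf g\rangle\ge0$. In the game with three features, let $Y\to\infty$ and then $\ell\to\infty$. The block $aB^\top B+\mu I$ is eventually positive definite, and $P_0\to\operatorname{diag}(1,1,0)$. So (10) gives $\Gamma\ge0$. Letting $\rho\to0$ in (8), with $\Delta=0$, we obtain

$$
\sum_{j=1}^2Q_i(u_j-z_j,z_j)\ge0\qquad(i=0,1).
$$

For Theorem 2.2, Lemma A.2 finishes the proof. For Theorem 2.3, linearly independent pairs are dense, so we may let $u_2,z_2\to0$ with $u_1,z_1$ arbitrary. Both forms are thus positive semidefinite. Lemma A.2 gives every condition except $\psi(0+)=0$.

*Step 5: $\psi(0+)=0$.* Otherwise $\psi\ge\psi_0>0$ everywhere. Take one feature and one row, with $x=\psi_0$, $y=1$ and $z=-1$. For $w\ne0$, (2) gives $H/(ta)\ge\psi-\psi_0+\rho t/a>0$. Also $F(0)=-\psi_0\neq0$. This game has no equilibrium, a contradiction. ∎

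**Proof of Corollary 2.4.** By necessity, the conditions of the relevant theorem hold. Step 4 of the sufficiency proof then locates the eigenvalues. For small $\epsilon>0$, the matrix $I-\epsilon J$ has spectral radius below one. ∎

## B Postponed Proofs in Section 3

**Proof of Proposition 3.1.** Both $R$ and $t^2a$ are nondecreasing, so $t^3b=R\,t^2a\ge b(1)>0$ for $t\ge1$. If $\mathbb E[c^{-3/2}]$ were finite, the bound $t^3\tau^2\le c^{-3/2}$ and dominated convergence would give $t^3b\to0$. This proves the first claim.

In particular, $c$ is not a positive constant. It is not identically zero either, so $S(1)>0$. Since $V\le a$, we have $S(1)\le S(t)\le1/(ta^2)$ for $t\ge1$. Hence $\mathbb P(c\le t^{-2})\le2a=O(t^{-1/2})$, which is the second claim.

A lognormal law violates the first claim. A finitely supported law violates the second if it has an atom at zero, and the first otherwise. ∎

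From here on, a dot denotes $D/2$, the derivative with respect to $\log t^2$. We use the following *crossing principle*: if a $C^1$ function on $(0,\infty)$ is positive near $0$ and has positive derivative at each of its zeros, then it is positive everywhere. Indeed, its derivative at a first zero would be nonpositive.

**Proof of Theorem 3.2.** Proposition 3.1 excludes $k>3/2$ and $k<1/4$. Rescaling $c$ only rescales $t$ and multiplies $R,S$ by constants, so we take unit scale. Put

$$
\xi=t^{-2},\qquad \beta=b/a\in(0,1),\qquad \nu=V/a^2>0,\qquad \kappa=\xi(1-a)/a>0 .
$$

Then $\dot\xi=-\xi$, $\dot a=-(1-\beta)a$, $\xi/a=\xi+\kappa$ and $1+\nu=\beta/a$.

Integration by parts against the Gamma density gives $\mathbb E[c\,\partial_c\tau+(k-c)\tau]=0$. Since $c\,\partial_c\tau=-\tau(1-\tau)$ and $c\tau=\xi(1-\tau)$, this says

$$
\kappa=\beta+k-1. \tag{11}
$$

Differentiating $\kappa$ and $\beta/a$ now yields

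$$
\dot\beta=\xi(1-\beta)-\beta\kappa=-\xi\nu,\qquad
\dot\nu=(1-\beta)(1+\nu)-\nu(\xi+\kappa). \tag{12}
$$

As $t\to0$, dominated convergence gives

$$
V=t^4\operatorname{Var}(c\tau)\sim kt^4,\qquad \dot V=2t^4\operatorname{Cov}(c\tau,c\tau^2)\sim2kt^4 .
$$

*The function $R$ increases when $k\le3/2$.* Since $R=t\beta$, the sign of $\dot R$ is that of $U=\dot\beta+\beta/2$. We have $U\to1/2$ as $t\to0$. By (11) and (12),

$$
\ddot\beta=-\xi(1-\beta)-\dot\beta(\xi+\kappa+\beta). \tag{13}
$$

At a zero of $U$, we have $\dot\beta=-\beta/2$ and $\xi(1-\beta)=\beta(\kappa-1/2)$. Therefore

$$
\dot U=\frac\beta2\Big(\xi+\frac32-k\Big)>0
$$

there, and the crossing principle gives $U>0$.

*The function $S$ increases when $k\ge1/4$.* Let $\omega=(1-\beta)/\nu>0$. Since $S=\nu/(ta)$, equations (11) and (12) give

$$
Z:=\frac{\dot S}S=\frac{\dot\nu}\nu+\frac12-\beta=\omega-\xi-3\beta+\frac52-k .
$$

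The asymptotics of $V$ and $\dot V$ show that $Z\to3/2$ as $t\to0$. Also $\dot\omega=\xi-\omega\dot\nu/\nu$. At a zero of $Z$, it follows that

$$
\dot Z=\xi(2+3\nu)-\omega\Big(\beta-\frac12\Big),\qquad
\omega=\xi+3\kappa+\frac12-2k\le3(\xi+\kappa).
$$

If $\beta\le1/2$, then $\dot Z>0$ at once. If $\beta>1/2$, we use $\xi(1+\nu)=\beta(\xi+\kappa)$ to get

$$
\dot Z\ge(\xi+\kappa)\Big(2\beta-3\big(\beta-\tfrac12\big)\Big)>0 .
$$

The crossing principle gives $Z>0$. Theorem 2.2 now proves the claim for Gamma laws.

For the uniform law on $[0,1]$, put $s=t^2$ and $\ell=\log(1+s)$. Then $a=\ell/s$ and $b=1/(1+s)$. The inequality $\ell\ge2s/(2+s)$ gives

$$
\frac{\dot R}R=\frac12+\frac1{1+s}-\frac{s}{(1+s)\ell}>0 .
$$

Moreover, $S=(t/\ell)\big(2(\cosh\ell-1)/\ell^2-1\big)$ is $t$ times a power series in $\ell$ with nonnegative coefficients. So $S$ also increases. ∎

**Proof of Theorem 3.3.** Suppose that a nontrivial law is $\vartheta$-universal with $\vartheta\le1/2$. By Theorem 2.3, inequality (9) holds. Hence

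$$
D\log(1-a)=2\Big(a-\frac V{1-a}\Big)\le2\Big(a-\frac{a^2}{4(1-\vartheta)}\Big)\le2\gamma_\vartheta .
$$

The last step uses that $a-a^2/(4(1-\vartheta))$ is increasing on $[0,1]$. So $(1-a)/t^{2\gamma_\vartheta}$ is nonincreasing, and it stays bounded away from zero as $t\to0$.

On the other hand, $(1-\tau)/t^{2\gamma_\vartheta}$ is at most $c^{\gamma_\vartheta}$ and tends to zero pointwise. Dominated convergence forces $\mathbb E[c^{\gamma_\vartheta}]=\infty$.

At $\vartheta=1/2$ we have $\gamma_\vartheta=1/2$, and the same lower bound contradicts $\psi(0+)=0$. The classes of data grow with $\vartheta$, so no nontrivial prior works for any $\vartheta\ge1/2$.

Now let $\vartheta<1/2$ and $c=T/T'$. If $E,E'$ are independent standard exponential variables, independent of $T,T'$, then $(E/T)^\gamma$ and $(E'/T')^\gamma$ are also independent standard exponentials. Therefore

$$
a=\mathbb P(E/T>t^2E'/T')=\frac1{1+t^{2\gamma}} .
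$$

With $\epsilon=2\gamma-1$ and $b=a+Da/2$, we obtain

$$
\psi=t^\epsilon,\qquad S=\frac{1-\epsilon}2\big(t^\epsilon+t^{1+2\epsilon}\big).
$$

Condition 1 of Theorem 2.3 holds exactly when $\gamma>1/2$. Given this, condition 2 holds exactly when $2(1-\vartheta)(1-\epsilon)\ge1$, that is, when $\gamma\le\gamma_\vartheta$.

It remains to check condition 3 in this range, where $0<\epsilon\le1/2$. Minimizing over $z$ and using (4),

$$
Q_1(r,z)\ge ta^3\,D\Big(S-\frac{\psi}{4(1-\vartheta)}\Big)r^2
\ge\frac{(1-\epsilon)(1+2\epsilon)}2\,a(1-a)^2r^2\ge\frac12a(1-a)^2r^2 .
$$

Since $1-\delta-\alpha=1-a$, we also have $(z+(1-\delta)r)(z+\alpha r)\ge-(1-a)^2r^2/4$. Thus $Q_0\ge0$, and Lemma A.2 gives condition 3. The range of $\gamma$ is nonempty because $\gamma_\vartheta>1/2$. ∎

## C Postponed Proofs in Section 4

**Proof of Theorem 4.1.** We have

$$
L(\mathbf w)=b\|X\mathbf w\|^2-2a\langle\mathbf y,X\mathbf w\rangle+\|\mathbf y\|^2+\rho t^2 .
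$$

This function is continuous and at least $\rho t^2$, so it has a global minimizer. If $h$ is strictly increasing, then $\mathbf w\mapsto\mathbf v=a\mathbf w$ is a homeomorphism onto the open ball of radius $h(\infty)\le\infty$. Regarding $t$ and $\chi$ as functions of $h=\|\mathbf v\|$,

$$
L=K(\mathbf v)-2\langle X^\top\mathbf y,\mathbf v\rangle+\|\mathbf y\|^2,\qquad
K(\mathbf v)=\frac{\|X\mathbf v\|^2}{\chi(\|\mathbf v\|)}+\rho\,t(\|\mathbf v\|)^2 .
$$

*Sufficiency.* The concave function $\chi$ satisfies $0<\chi\le1=\chi(0)$, so it is nonincreasing. Hence $\chi(\|\mathbf v\|)$ is positive and concave in $\mathbf v$, and the first term of $K$ is convex.

As a function of $t^2$, $h$ is concave and analytic. It is not affine, since $h/t\to1$ as $t\to0$, so it is strictly concave. Thus $t^2$ is strictly convex and strictly increasing in $h$, and the second term of $K$ is strictly convex. So $L$ is strictly convex in $\mathbf v$ and has exactly one local minimizer.

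*Necessity.* Suppose that $h(t_1)>h(t_2)$ for some $t_1<t_2$. Take one feature and one row, with $x=\rho=1$ and $y>0$. Then

$$
L(-t)=(1+b)t^2+2yh+y^2 .
$$

For large $y$, this is smaller at $t_2$ than at $t_1$. Its minimum over $t\ge t_1$ then gives a local minimizer with value above $L(0)$, a contradiction. So $h$ is nondecreasing, and by analyticity it is strictly increasing.

Let $X$ have full column rank. As $\mathbf y$ varies, we see that every linear perturbation of $K$ has a unique minimizer. Extended by $+\infty$ outside the ball, $K$ is lower semicontinuous and at least $\rho\|\mathbf v\|^2$. For a lower semicontinuous function of superlinear growth, every point on the graph of its convex envelope is a finite convex combination of points on its own graph (Hiriart-Urruty and Lemaréchal, 1993, Section X.1.5).

If the envelope were strictly below $K$ at some point, this combination would use at least two distinct points. All of them would minimize $K-\langle\mathbf d,\cdot\rangle$, where $\mathbf d$ is a subgradient of the envelope at that point. This is impossible, so $K$ is convex.

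Now take two features. Letting $X\to0$ shows that $t^2$ is convex in $h$. Letting $X\to\operatorname{diag}(1,0)$ and $\rho\to0$ shows that $v_1^2/\chi(\|\mathbf v\|)$ is convex. Substitute $v_1=\epsilon\lambda$, divide by $\epsilon^2$, and let $\epsilon\to0$. Then $\lambda^2/\chi(|v_2|)$ is jointly convex in $(\lambda,v_2)$. Consequently,

$$
-\chi(|v_2|)=\min_\lambda\Big\{\frac{\lambda^2}{\chi(|v_2|)}-2\lambda\Big\}
$$

is convex. ∎

**Proof of Theorem 4.2.** A benign law has $h(\infty)>0$ by Theorem 4.1. If $\mathbb E[c^{-1/2}]<\infty$, then $t\tau\le c^{-1/2}$ gives $h\to0$. This excludes lognormal laws, uniform laws, Gamma laws with $k>1/2$, and finitely supported laws without an atom at zero.

In particular, a nontrivial benign law is nonconstant, so $\chi<1=\chi(0)$ for $h>0$. A concave function with this property cannot stay positive on $[0,\infty)$. Hence $h(\infty)<\infty$. Since $h\ge\frac t2\mathbb P(c\le t^{-2})$, this excludes an atom at zero and Gamma laws with $k<1/2$.

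It remains to verify the conditions of Theorem 4.1 for $k=1/2$. They are invariant under rescaling $c$, so we use unit scale and the notation of (11)–(13). Here $\kappa=\beta-1/2$ is positive and decreasing, and $\dot h=\kappa h>0$. Also $dh/d(t^2)=\kappa a/t$ is decreasing, so $t^2$ is convex in $h$.

To treat $\chi=a/\beta$, put

$$
N=\beta(1-\beta)+\dot\beta=\frac{2(a\,\mathbb E\tau^3-b^2)}{a^2},
$$

which is positive by the Cauchy–Schwarz inequality. Then

$$
-\frac{d\chi}{dh}=\frac{N}{t\kappa\beta^2}.
$$

Since $\beta$ decreases, it suffices to show that $N/(t\kappa)$ increases.

Let $\eta=2(1-\beta)\in(0,1)$, so that $\beta=1-\eta/2$ and $\kappa=(1-\eta)/2$. Eliminating $\xi$ from (12) and (13) gives

$$
\dot\eta=\beta\eta-2N,\qquad
\dot N=\eta\beta^2-\frac N\eta\Big(1-\frac{\eta^2}2+2N\Big). \tag{14}
$$

We claim that $N<N_0:=\eta^2/(1+\eta)^2$. With $s=t^2$, the moments of $c$ give

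$$
a=1-\tfrac12s+\tfrac34s^2-\tfrac{15}8s^3+O(s^4).
$$

This expansion may be differentiated termwise, because all moments are finite. It follows that

$$
\eta=s-\tfrac52s^2+O(s^3),\qquad N=s^2-8s^3+O(s^4),\qquad N_0=s^2-7s^3+O(s^4).
$$

So the claim holds for small $t$. Wherever $N=N_0$, equation (14) gives

$$
\dot N_0-\dot N=\frac{\eta^2(1-\eta)^3(4+5\eta+4\eta^2+\eta^3)}{4(1+\eta)^5}>0 .
$$

The crossing principle proves the claim.

Finally, (14) gives

$$
\frac12D\log\frac N{t\kappa}
=\frac{\eta\beta^2}N-\frac{1-\eta^2/2+2N}\eta+\frac{\beta\eta-2N}{1-\eta}-\frac12 .
$$

For fixed $\eta$, the right side is decreasing in $N>0$. At $N=N_0$ it equals

$$
\frac{(1-\eta)(2+\eta+\eta^2-\eta^3-\eta^4)}{4(1+\eta)^2}>0 .
$$

Hence $N/(t\kappa)$ increases, and $\chi$ is concave in $h$. ∎
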